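# The Cost of Independent Row and Column Selection in Interpolatory CUR Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the best worst-case accuracy of the interpolatory CUR factorization when, as in the DEIM-CUR method of Sorensen and Embree, the rows are chosen from the left singular vectors and the columns, separately, from the right singular vectors. Consider real $m\times n$ matrices, $m\ge n$, with prescribed positive singular values, and let $T=\sigma_{k+1}+\cdots+\sigma_n$. Every deterministic rule of this kind for choosing $k$ rows and columns has 2-norm error at least $T/14$ on some input. If $T\ge14\sigma_k$, it selects a singular intersection on some input. For $m\ge n(n+1)/2$ and $k\le n-2$, singularity is unavoidable as soon as $T>\sigma_k$.

Conversely, a greedy rule has error at most $(k+1)T/(1-\tau)$ when $\tau=T\sum_{i\le k}\sigma_i^{-1}<1$. For $k=1$ and the tall shapes above, we find the optimal error exactly, for every spectrum. Finally, for algebraically decaying singular values and $n\ge2k$, every randomized rule that keeps the DEIM error constants finite has an input on which its intersection is singular with probability $1-O(k^{-1/3}\log k)$.

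## 1 Introduction

This paper studies how well a matrix can be interpolated on $k$ rows and $k$ columns that are chosen without reference to each other. Let $A=VSW^T\in\mathbb R^{m\times n}$, $m\ge n$, be an economy-sized singular value decomposition (SVD). The DEIM-CUR method of Sorensen and Embree [14] computes row indices $p$ from $V$ and column indices $q$ from $W$. It then approximates $A$ by $CUR$, where $C=A(:,q)$ and $R=A(p,:)$.

Two central factors are proposed in [14, §2]. For $U=C^+AR^+$, the error is at most $(\eta_p+\eta_q)\sigma_{k+1}$, where $\eta_p=\|V(p,1{:}k)^{-1}\|$ and $\eta_q=\|W(q,1{:}k)^{-1}\|$. The *interpolatory* factor $U=A(p,q)^{-1}$ is cheaper and reproduces the selected rows and columns exactly. It is reported to work well in experiments, but no bound is given for it.

We ask what bound is possible if DEIM is replaced by the best rule that still treats $V$ and $W$ separately. Let $E_*$ be the worst-case error of that rule over matrices with the given singular values, and put

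$$T=\sum_{j>k}\sigma_j,\qquad \tau=T\sum_{i\le k}\frac1{\sigma_i}.$$

We prove that

$$\frac{T}{14}\ \le\ E_*\ \le\ \frac{kT+\sigma_{k+1}}{1-\tau},$$

where the upper bound requires $\tau<1$. Some such requirement is necessary, since $E_*=\infty$ when $T\ge14\sigma_k$. For $k=1$, $n\ge3$ and $m\ge n(n+1)/2$, the answer is exact: $E_*$ is finite if and only if $\sigma_1>T$, and it then solves

$$\sum_{j=2}^n\frac{\sigma_j}{E_*-\sigma_j}=\frac{\sigma_1}{E_*+\sigma_1},\qquad E_*>\sigma_2. \tag{1.1}$$

All matrices are real, $\|\cdot\|$ is the 2-norm, and submatrices are written in MATLAB notation.

A small example shows the difficulty. Let $A=\alpha\mathbf 1\mathbf 1^T-I\in\mathbb R^{n\times n}$ with $\alpha>1$, and take $k=1$. The singular values are $\alpha n-1,1,\dots,1$, and both leading singular vectors are constant. If ties are broken alike on both sides, DEIM selects a diagonal entry. The error is then $(\alpha n-1)/(\alpha-1)$, which is unbounded as $\alpha\to1$. Any off-diagonal entry gives error at most $2+2\sqrt n$, so one might expect a better rule to remove the problem. However, $(\alpha n-1)/(\alpha-1)$ is precisely the root of (1.1). Over tall matrices with these singular values, no independent deterministic rule does better.

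Separate selection from singular vectors goes back to Goreinov, Tyrtyshnikov and Zamarashkin [8], who regularize the central factor. Perturbation arguments control $A(p,q)^{-1}$ when the gap $\sigma_k/\sigma_{k+1}$ exceeds a multiple of $\eta_p\eta_q$; see [9]. With maximal volume selection this asks for a gap of order $k\sqrt{mn}$, whereas our condition $\tau<1$ does not involve $m$.

If $p$ and $q$ are chosen *jointly*, no gap is needed. Zamarashkin and Osinsky [16] show that one can achieve

$$\|A-C\,A(p,q)^{-1}R\|_F\le(k+1)\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2}, \tag{1.2}$$

and Cortinovis and Kressner [5] find such indices in polynomial time. Park and Nakatsukasa [12] show by example that individually good rows and columns can intersect badly, and they recommend coupling the two choices. Such examples defeat particular rules. We know of no earlier error lower bound that covers all independent rules.

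The case $k=1$ has a counterpart in quantum theory. There $A_{ij}^2/\|A\|_F^2$ is the joint distribution of two measurements on a state with Schmidt coefficients proportional to the $\sigma_j$. For $S=I$ and $n\ge3$, the impossibility of always selecting a nonzero entry is the two-party Kochen–Specker theorem [10, 11]. The preprint [13], which we cite from memory, obtains this impossibility for certain unequal coefficients and shows that it fails for others. The separation step in Lemma 4.1 is related to the duality theory of state exclusion [2].

Section 2 defines independent rules and gives a formula for the error. Section 3 proves the upper bound and Section 4 the lower bounds. Section 5 treats randomized rules, and Section 6 works through three families of singular values.

## 2 Interpolatory CUR Factorization

Fix $m\ge n>k\ge1$ and $S=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$ with $\sigma_1\ge\cdots\ge\sigma_n>0$. An *input* is a pair $V\in\mathbb R^{m\times n}$, $W\in\mathbb R^{n\times n}$, each with orthonormal columns. It represents $A=VSW^T$.

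**Definition 2.1.** An *independent rule* is a pair of maps $V\mapsto p$ and $W\mapsto q$, each returning $k$ distinct indices. Its error on an input is

$$\mathrm{err}(V,W)=\|A-A(:,q)A(p,q)^{-1}A(p,:)\|,$$

with $\mathrm{err}=\infty$ if $A(p,q)$ is singular. Set $E_*=\inf_{\text{rules}}\sup_{V,W}\mathrm{err}(V,W)$.

The two maps may differ, may depend on $S$, and may use all $n$ singular vectors. We assume nothing about their continuity or cost, but they must accept any valid SVD of $A$. Examples include DEIM, its pivoted QR variant [7], maximal volume selection from singular vectors, and selection by largest leverage scores.

Write $V_p=V(p,:)$ and $W_q=W(q,:)$, so that $A(p,q)=V_pSW_q^T$.

**Lemma 2.1.** *Suppose $V_p$ and $W_q$ have rank $k$, and let the columns of $G$ and $H$ be orthonormal bases for their respective null spaces. Then*

$$\mathrm{err}(V,W)=1/\sigma_{\min}(H^TS^{-1}G).$$

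*Moreover, if $\mathrm{err}(V,W)<\rho\le\infty$, then $V_p\widetilde SW_q^T$ is nonsingular for every positive diagonal $\widetilde S$ with $\|\widetilde S^{-1}-S^{-1}\|\le1/\rho$.*

*Proof:* For invertible $\widetilde S$, each of $V_p\widetilde SW_q^T$ and $H^T\widetilde S^{-1}G$ is singular exactly when $\mathrm{Ran}(\widetilde S^{-1}G)$ and $\mathrm{Ran}(W_q^T)=\ker H^T$ share a nonzero vector.

Suppose this does not happen for $\widetilde S=S$, so that $[\,W_q^T,\ S^{-1}G\,]$ is invertible. The matrices

$$S-SW_q^T(V_pSW_q^T)^{-1}V_pS\qquad\text{and}\qquad G(H^TS^{-1}G)^{-1}H^T$$

both annihilate $W_q^T$ and map $S^{-1}G$ to $G$, so they are equal. The first has norm $\mathrm{err}(V,W)$, which proves the formula.

Replacing $S$ by $\widetilde S$ changes $H^TS^{-1}G$ by at most $1/\rho$ in norm. This is less than its smallest singular value, and the last claim follows. ∎

One perturbation of this size governs both the upper and the lower bounds. For $\sigma_{k+1}<\rho\le\infty$, define

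$$s_i(\rho)=\Big(\frac1{\sigma_i}+\frac1\rho\Big)^{-1}\quad(i\le k),\qquad s_j(\rho)=\Big(\frac1{\sigma_j}-\frac1\rho\Big)^{-1}\quad(j>k).$$

The leading singular values are lowered, the trailing ones are raised, and $s_j(\infty)=\sigma_j$.

## 3 An Independent Selection Rule

Our rule combines the averaging argument of volume sampling [6] with greedy row removal, as in [1]. Fix $\rho$ and write $s_j=s_j(\rho)$. For a row set $P$ and a set $J$ of $k$ columns, let $\gamma_J(P)=\det\big(V(P,J)^TV(P,J)\big)$. With $[k]=\{1,\dots,k\}$, define

$$\Gamma(P)=\gamma_{[k]}(P),\qquad \Lambda(P)=\sum_{i\le k<j}\frac{s_j}{s_i}\,\gamma_{([k]\setminus\{i\})\cup\{j\}}(P).$$

> **Algorithm 1.**
> **Input:** $V$ and $s_1,\dots,s_n$. **Output:** $k$ row indices $p$.
>
> 1. Let $P$ contain all row indices.
> 2. While $|P|>k$, delete the index $t$ that minimizes $\Lambda(P\setminus\{t\})/\Gamma(P\setminus\{t\})$ among those with $\Gamma(P\setminus\{t\})>0$.
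> 3. Return $p=P$.

The algorithm takes polynomially many arithmetic operations. Applied to $W$, it produces $q$.

**Lemma 3.1.** *Algorithm 1 is well defined, $V(p,1{:}k)$ is invertible, and $X=V(p,1{:}k)^{-1}V(p,k{+}1{:}n)$ satisfies*

$$\|D_1^{-1/2}XD_2^{1/2}\|_F^2\le\mathrm{tr}(D_1^{-1})\,\mathrm{tr}(D_2),$$

*where $D_1=\mathrm{diag}(s_1,\dots,s_k)$ and $D_2=\mathrm{diag}(s_{k+1},\dots,s_n)$.*

*Proof:* Initially $\Gamma=1$ and $\Lambda=\mathrm{tr}(D_1^{-1})\mathrm{tr}(D_2)$. The Cauchy–Binet formula gives

$$\sum_{t\in P}\gamma_J(P\setminus\{t\})=(|P|-k)\,\gamma_J(P),$$

and the same identity therefore holds for $\Gamma$ and $\Lambda$. Both are nonnegative, so some deletion keeps $\Gamma$ positive without increasing $\Lambda/\Gamma$. When $|P|=k$, Cramer's rule shows that $\Lambda/\Gamma=\|D_1^{-1/2}XD_2^{1/2}\|_F^2$. ∎

**Theorem 3.1.** *Suppose $\sigma_{k+1}<\rho<\infty$ and*

$$\Big(\sum_{i\le k}\frac1{s_i(\rho)}\Big)\Big(\sum_{j>k}s_j(\rho)\Big)\le1. \tag{3.1}$$

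*Then Algorithm 1, applied separately to $V$ and $W$, gives $\mathrm{err}(V,W)\le\rho$ on every input. In particular, if $\tau<1$, then $E_*\le(kT+\sigma_{k+1})/(1-\tau)$.*

*Proof:* Split $S=\mathrm{diag}(S_1,S_2)$ after the $k$th entry. A null vector of $V_p$ has the form $z=(z_1,c)$ with $z_1=-Xc$. Lemma 3.1 and (3.1) give $z_1^TD_1^{-1}z_1\le c^TD_2^{-1}c$, that is,

$$c^TS_2^{-1}c-z_1^TS_1^{-1}z_1\ge\|z\|^2/\rho.$$

The matrix $W_q$ has a null vector $z'=(z_1',c)$ with the same $c$, and it obeys the same inequality. Since $2z_1'^TS_1^{-1}z_1\ge-z_1^TS_1^{-1}z_1-z_1'^TS_1^{-1}z_1'$,

$$z'^TS^{-1}z\ \ge\ \frac{\|z\|^2+\|z'\|^2}{2\rho}\ \ge\ \frac{\|z\|\,\|z'\|}{\rho}.$$

If $z\ne0$, then $c\ne0$ and $z'\ne0$. Hence $\sigma_{\min}(H^TS^{-1}G)\ge1/\rho$, and Lemma 2.1 bounds the error.

The left side of (3.1) is at most $(\tau+kT/\rho)/(1-\sigma_{k+1}/\rho)$. This equals one at $\rho=(kT+\sigma_{k+1})/(1-\tau)$. ∎

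## 4 Lower Bounds

We record the choices that the column rule makes over a family of matrices $W$. We then build a single $V$ in which every eligible row is annihilated by one of those choices.

**Definition 4.1.** A set $\mathcal Y\subset\mathbb R^d$ is *unavoidable* if every orthonormal basis of $\mathbb R^{d+1}$ contains a multiple of $(1,y)$ for some $y\in\mathcal Y$. Given such a set and a positive diagonal $D\in\mathbb R^{d\times d}$, a vector $(a_0,a)\in\mathbb R\times\mathbb R^d$ is *blocked* if $a_0+a^TDy=0$ for some $y\in\mathcal Y$. A *blocked frame* is a matrix with $d+1$ orthonormal columns whose rows are all blocked.

The standard basis shows that $0\in\mathcal Y$, so every vector $(0,a)$ is blocked.

We use two standard facts. First, a symmetric matrix $Q$ of order $h$ has an *equalizing basis*: an orthonormal basis on which $z^TQz=\mathrm{tr}(Q)/h$. (Find one such unit vector by continuity, then repeat on its orthogonal complement.) Second, the Cauchy–Schwarz inequality gives, for positive definite $N$,

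$$\mathrm{tr}(N)\,\mathrm{tr}(DN^{-1}D)\ge(\mathrm{tr}\,D)^2. \tag{4.1}$$

**Lemma 4.1.** *If $d\ge2$, $\mathcal Y$ is unavoidable and $\mathrm{tr}\,D>1$, then there is a blocked frame with at most $\binom{d+2}2$ rows.*

*Proof:* Let $\mathcal K$ be the convex hull of the matrices $vv^T$, where $v$ ranges over the blocked unit vectors. It lies in the affine space of symmetric matrices of trace one, which has dimension $\binom{d+2}2-1$. If $I/(d+1)\in\mathcal K$, Carathéodory's theorem gives $I=\sum_tw_tv_tv_t^T$ with $w_t\ge0$ and at most $\binom{d+2}2$ terms. The rows $\sqrt{w_t}\,v_t^T$ then form the required frame.

Suppose instead that $I/(d+1)\notin\mathcal K$. Separation within the affine space gives a nonzero symmetric matrix

$$Q=\begin{bmatrix}c&g^T\\ g&-N\end{bmatrix},\qquad \mathrm{tr}\,Q=0,$$

such that $v^TQv\le0$ for all blocked $v$. (This weak separation does not require $\mathcal K$ to be closed.) Thus $c=\mathrm{tr}\,N$, and $N\succeq0$ because every $(0,a)$ is blocked. We reach a contradiction in each of two cases.

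*Case $N=0$.* Here $g\ne0$. For nonzero $y\in\mathcal Y$, the function $g^Tx$ is nonpositive on the hyperplane $x^TDy=-1$, so $Dy$ is parallel to $g$. All the vectors $(1,y)$ therefore lie in one two-dimensional subspace. On an equalizing basis for the orthogonal projector onto that subspace, the quadratic form equals $2/(d+1)<1$. No vector of this basis lies in the subspace, so $\mathcal Y$ is not unavoidable.

*Case $N\ne0$.* Here $c>0$. Since $\mathrm{tr}\,D>1$, we can choose $M=N+\epsilon I$ with $\epsilon>0$ and $\mathrm{tr}\,M<c\,(\mathrm{tr}\,D)^2$. Put $x_0=M^{-1}g$, and consider the ellipsoid

$$\Omega=\{x:\ c+2g^Tx-x^TMx>0\}=\{x:\ (x-x_0)^TM(x-x_0)<c+x_0^TMx_0\}.$$

It contains $0$, and no vector $(1,x)$ with $x\in\Omega$ is blocked.

Let $y\in\mathcal Y$ and $u=Dy$. The function $1+x^Tu$ has no zero on $\Omega$, so it is positive there. Taking its infimum gives

$$1+x_0^Tu\ \ge\ \sqrt{(c+x_0^TMx_0)\,u^TM^{-1}u}.$$

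Square this inequality and use $(x_0^Tu)^2\le(x_0^TMx_0)(u^TM^{-1}u)$ to obtain

$$1+2x_0^TDy-c\,y^TDM^{-1}Dy\ge0\qquad\text{for all }y\in\mathcal Y.$$

The left side is a quadratic form in $(1,y)$. Its trace is $1-c\,\mathrm{tr}(DM^{-1}D)$, which is negative by (4.1). The form is therefore negative on every vector of an equalizing basis, and again $\mathcal Y$ is not unavoidable. ∎

To handle square matrices we need frames with only $O(d)$ rows. Suppose points $\xi_t\in\mathbb R^d$ with probabilities $\pi_t$ have mean zero and second moment $\Sigma\preceq I$. Then the matrix formed from

$$\text{the rows }\ \sqrt{\pi_t}\,(1,\ \xi_t^T),\quad\text{followed by the $d$ rows of }\ [\,0,\ (I-\Sigma)^{1/2}\,], \tag{4.2}$$

has orthonormal columns. We find suitable points with the upper barrier of Batson, Spielman and Srivastava [3].

**Lemma 4.2.** *Let $\mathcal Y$ be unavoidable. If the diagonal entries of $D$ can be split into two groups, each with sum at least $\sqrt8$, then there is a blocked frame with $2d$ rows.*

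*Proof:* Work first in the $h$ coordinates of one group, and let $\widehat D$ be the corresponding block of $D$. Given a positive definite $N\in\mathbb R^{h\times h}$, put $\gamma=\mathrm{tr}(\widehat DN^{-1}\widehat D)$. Take an equalizing basis for the traceless matrix $\mathrm{diag}(-\gamma,\widehat DN^{-1}\widehat D)$, and extend it to $\mathbb R^{d+1}$ by the coordinate vectors of the other group.

Unavoidability yields $y\in\mathcal Y$, supported in the present group, with $y^T\widehat DN^{-1}\widehat Dy=\gamma$. By (4.1), the vector $x=-N^{-1}\widehat Dy/\gamma$ satisfies

$$x^T\widehat Dy=-1,\qquad x^TNx=1/\gamma\le\mathrm{tr}(N)/8. \tag{4.3}$$

We apply (4.3) $h$ times, maintaining a matrix $M\prec uI$ with $\Phi_u(M):=\mathrm{tr}\,(uI-M)^{-1}\le\frac12$. Start from $M=0$ and $u=2h$. At each step set

$$B=((u+2)I-M)^{-1},\qquad \Delta=\Phi_u(M)-\mathrm{tr}\,B,\qquad N=B^2/\Delta+B.$$

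Since $\Delta\ge2\,\mathrm{tr}\,B^2$, we have $\mathrm{tr}\,N\le1$. Take $x$ from (4.3) and let $v=\sqrt8\,x$, so that $v^TNv\le1$. Then $v^TBv<1$, which gives $M+vv^T\prec(u+2)I$. By the Sherman–Morrison formula,

$$\Phi_{u+2}(M+vv^T)=\mathrm{tr}\,B+\frac{v^TB^2v}{1-v^TBv}\le\mathrm{tr}\,B+\Delta=\Phi_u(M).$$

Replace $(M,u)$ by $(M+vv^T,u+2)$. After $h$ steps $u=4h$, so the vectors found satisfy $\frac1h\sum_tx_tx_t^T\preceq\frac12I$. Let $\bar x$ be their mean.

Construct $x_1',\dots,x'_{h'}$ and their mean $\bar x'$ in the same way for the other group. Now assign

$$\text{probability }\tfrac1{2h}\text{ to each }(x_t,-\bar x'),\qquad\text{probability }\tfrac1{2h'}\text{ to each }(-\bar x,x_t').$$

These $d$ points $\xi$ have mean zero. Each $(1,\xi)$ is blocked, because the corresponding $y$ in (4.3) vanishes on the other group. For a unit vector $(w,w')$, Minkowski's inequality bounds the mean square of $(w,w')^T\xi$ over either family by $(\|w\|+\|w'\|)^2/2\le1$. Thus $\Sigma\preceq I$, and (4.2) is a blocked frame. ∎

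We can now prove the main result.

**Theorem 4.1.** *Suppose an independent rule has $\mathrm{err}(V,W)<\rho$ on every input, where $0<\rho\le\infty$. Then $\rho>\sigma_{k+1}$, and the following hold.*

*(a) If $2\le d\le n-k$ and $\binom{d+2}2\le m-k+1$, then*

$$s_{k+1}(\rho)+\cdots+s_{k+d}(\rho)\le s_k(\rho).$$

*(b) For all $m\ge n>k$, we have $T<14\min\{\sigma_k,\rho\}$.*

For $\rho=\infty$, the hypothesis says only that $A(p,q)$ is always nonsingular.

*Proof:* Let $V_0=I(:,1{:}n)$ and $W_0=I$. On this input $A$ is diagonal, so $p$ and $q$ must be the same set $J\subset\{1,\dots,n\}$. The error is $\max_{j\notin J}\sigma_j$, which is at least $\sigma_{k+1}$ and less than $\rho$.

Define a positive diagonal matrix $\widetilde S$ by $\tilde s_j^{-1}=\sigma_j^{-1}+\rho^{-1}$ for $j\in J$ and $\tilde s_j^{-1}=\sigma_j^{-1}-\rho^{-1}$ otherwise. By Lemma 2.1,

$$V_p\widetilde SW_q^T\ \text{ is nonsingular on every input.} \tag{4.4}$$

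Pairing an arbitrary $V$ with $W_0$, and $V_0$ with an arbitrary $W$, shows that

$$V(p,J)\ \text{ and }\ W(q,J)\ \text{ are always nonsingular.} \tag{4.5}$$

Let $i=\max J$, and let $j_1<j_2<\cdots$ be the indices outside $J$. Then $i\ge k$ and $j_t\le k+t$, so

$$\tilde s_i\le s_k(\rho)\le\min\{\sigma_k,\rho\},\qquad \tilde s_{j_t}\ge s_{k+t}(\rho)\ge\sigma_{k+t}. \tag{4.6}$$

For $d\le n-k$, put $L=(i,j_1,\dots,j_d)$ and $D=\mathrm{diag}(\tilde s_{j_1},\dots,\tilde s_{j_d})/\tilde s_i$.

*The column rule defines an unavoidable set.* For an orthogonal $Z$ of order $d+1$, let $W_Z$ be the identity with its $(L,L)$ block replaced by $Z$. By (4.5), the indices selected from $W_Z$ consist of $J\setminus\{i\}$ and one index in $L$. The corresponding row of $Z$ has a nonzero first entry, so it is a multiple of some $(1,y_Z)$. Thus $\mathcal Y=\{y_Z\}$ is unavoidable.

*No blocked frame has at most $m-k+1$ rows.* Suppose $F$ is such a frame, and pad it with zero rows to $m-k+1$ rows. Build $V$ by taking $e_1,\dots,e_{k-1}$ as the columns indexed by $J\setminus\{i\}$, setting

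$$V(:,L)=\begin{bmatrix}0_{(k-1)\times(d+1)}\\ F\end{bmatrix},$$

and completing to $n$ orthonormal columns. By (4.5), $p$ consists of $1,\dots,k-1$ and one row of $F$. That row is blocked by some $y_Z$.

On the input $(V,W_Z)$, one selected column of $V\widetilde SW_Z^T$ is a multiple of $V(:,L)\,(1,Dy_Z)$. This column vanishes in all the selected rows, contradicting (4.4).

*Part (a).* Lemma 4.1 now forces $\mathrm{tr}\,D\le1$, and (4.6) gives the claim.

*Part (b).* Put $\mu=\min\{\sigma_k,\rho\}\ge\sigma_{k+1}$, and suppose $T\ge14\mu$. Take $d=\lceil(n-k)/2\rceil$, so that $2d\le m-k+1$ and $\sum_{t\le d}\sigma_{k+t}\ge7\mu$. By monotonicity, the terms with odd $t$ and those with even $t$ each sum to at least $(7\mu-\sigma_{k+1})/2\ge3\mu$. By (4.6), the entries of $D$ split into two groups with sums at least $3>\sqrt8$. Lemma 4.2 then supplies a blocked frame with $2d$ rows, which is impossible. ∎

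### 4.1 Interpretation of the bounds

Apply part (b) with $\rho=T/14$ and with $\rho=\infty$. Every independent rule has error at least $T/14$ on some input, and it selects a singular intersection on some input if $T\ge14\sigma_k$. With Theorem 3.1, this gives

$$T/14\le E_*\le2(k+1)T\qquad\text{whenever }\tau\le\tfrac12.$$

Thus, for fixed $k$, independent selection is governed by the sum of the neglected singular values. By (1.2), joint selection pays at most a multiple of their root sum of squares. For a flat tail the two differ by a factor of order $\sqrt n$, however large the gap is.

For tall matrices the constant 14 can be replaced by one.

**Corollary 4.1.** *Let $m\ge n(n+1)/2$ and $k\le n-2$.*

1. *If $T>\sigma_k$, every independent rule selects a singular intersection on some input. If $T=\sigma_k$, then $E_*=\infty$ as well.*
2. *If $T<\sigma_k$, then $E_*\ge T/(1-T/\sigma_k)$.*
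3. *If $k=1$ and $T<\sigma_1$, then $E_*$ is the unique solution of (1.1), and Algorithm 1 attains it.*

*Proof:* The quantity $\binom{n-k+2}2+k-1$ is largest at $k=1$, where it equals $n(n+1)/2$. Hence Theorem 4.1(a) applies with $d=n-k$. It gives $T\le(\sigma_k^{-1}+\rho^{-1})^{-1}$, which proves the first two claims.

For $k=1$, the necessary condition in Theorem 4.1(a) is identical to the sufficient condition (3.1). The ratio $\sum_{j>1}s_j(\rho)/s_1(\rho)$ decreases continuously and strictly from $\infty$ to $T/\sigma_1$ on $(\sigma_2,\infty)$. Therefore $E_*$ is the point at which this ratio equals one, which is equation (1.1). ∎

The threshold $T=\sigma_k$ cannot be lowered by a constant factor for any $k$. Indeed, $\tau\to T/\sigma_k$ as $\sigma_1,\dots,\sigma_{k-1}$ grow, and Theorem 3.1 applies once $\tau<1$.

Truncation does not restore the accuracy. Suppose $U$ is a truncated pseudoinverse of $A(p,q)$, with a threshold that may depend on all of $A$. Either $U=A(p,q)^{-1}$, or $CUR$ has rank less than $k$ and error at least $\sigma_k$. The worst-case error is therefore at least $\min\{\sigma_k,E_*\}$.

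## 5 Randomized Selection

A *randomized independent rule* has the form $p=f(V,\omega)$, $q=g(W,\omega)$. The random seed $\omega$ is shared by the two maps and is independent of the input.

**Corollary 5.1.** *If every deterministic independent rule selects a singular intersection on some input, then every randomized independent rule does so with positive probability on some input. Its expected error on that input is infinite.*

*Proof:* The deterministic rules form a product of finite sets, which is compact. The rules that fail on a given input form an open set, and these sets cover the product. Hence some finite list of inputs defeats every deterministic rule. Averaging over $\omega$ and this list proves the claim. ∎

This probability can be small. For $k=1$, sampling by rank-one leverage scores selects a zero entry with probability

$$\sum_{A_{ij}=0}V_{i1}^2W_{j1}^2\le\sum_{j>1}\sigma_j^2/\sigma_1^2.$$

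When the singular values decay slowly, however, failure can be made almost certain, even if extra rows are allowed. The next theorem assumes that the selected rows of the leading singular vectors have full rank. Without extra rows, this is the hypothesis $\eta_p,\eta_q<\infty$ of [14, Theorem 4.1]. The use of a random shift in the proof is modeled on the hidden matching game [4].

**Theorem 5.1.** *Let $\ell\ge3$ be a prime such that $m\ge n\ge k+2\ell^2$ and $\sigma_{k+\ell^2}^2\ge(1-1/\ell)\,\sigma_k^2$. Suppose a randomized independent rule selects $k+r$ rows and $k$ columns, where $r\ge0$, and always makes $V(p,1{:}k)$ and $W(q,1{:}k)$ have rank $k$. Then on some input*

$$\Pr\big[\mathrm{rank}\,A(p,q)=k\big]\le\frac{(r+1)(2\ln\ell+4)}{\ell}.$$

*Proof:* Let $Z$ be an orthogonal matrix of order $\ell-1$ with constant positive first column. Write its rows as $(1,h_c^T)/\sqrt{\ell-1}$ for $c=1,\dots,\ell-1$, and put $h_0=0$. Then

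$$\sum_ch_c=0,\qquad\sum_ch_ch_c^T=(\ell-1)I,\qquad h_c^Th_{c'}=-1\ \text{ for distinct nonzero }c,c'.$$

Put $d=\ell(\ell-2)$, and split $\{k+1,\dots,k+d\}$ into groups $K_j$ of size $\ell-2$, indexed by $j\in\mathbb F_\ell$. Let $W_j$ be the identity with the block on $\{k\}\cup K_j$ replaced by $Z$.

For $z\in\mathbb F_\ell^{\,\ell}$ and $(a,b)\in\mathbb F_\ell^2$, let $\xi_{ab}\in\mathbb R^d$ have $j$th block

$$\sigma_k\,S(K_j,K_j)^{-1}h_{a+bj+z_j}.$$

For uniform $(a,b)$, the symbols $a+bj+z_j$ are uniform and pairwise independent. Hence $\xi_{ab}$ has mean zero. Its second moment is diagonal, with entries $(1-1/\ell)\sigma_k^2/\sigma_t^2\le1$ for $k<t\le k+d$.

Let $F_z$ be the resulting matrix (4.2), which has $\ell^2+d$ rows. Take $\mathrm{diag}(I_{k-1},F_z)$, padded with zero rows, as the first $k+d$ columns of $V_z$, and complete to $n$ orthonormal columns.

Fix $\omega$, and draw $z$ and $j$ uniformly and independently. By the rank hypothesis, both $p$ and $q$ contain $1,\dots,k-1$. The remaining index of $q$ corresponds to a row $c(j)$ of $Z$, where $c(j)$ does not depend on $z$. Consider that column of $A=V_zSW_j^T$.

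- It vanishes in rows $1,\dots,k-1$.
- In the row belonging to $(a,b)$, it is proportional to $1+h_{a+bj+z_j}^Th_{c(j)}$. It therefore vanishes unless $a+bj+z_j\in\{0,c(j)\}$.
- In any other row it is nonzero for at most one value of $j$, because $I-\Sigma$ is diagonal.

For each row $t$, let $\nu_t(z)$ count the values of $j$ that give a nonzero entry. For a row belonging to some $(a,b)$, the variable $\nu_t$ is binomial with parameters $\ell$ and $2/\ell$. For all other rows, $\nu_t\le1$. Jensen's inequality gives

$$\exp\big(\mathbb E\max_t\nu_t\big)\le e+\ell^2\Big(1+\frac{2(e-1)}\ell\Big)^{\ell}\le e^4\ell^2.$$

The set $p$ does not depend on $j$, and it contains $r+1$ rows beyond the first $k-1$. The selected column is therefore nonzero on $p$ with probability at most

$$\frac{r+1}{\ell}\,\mathbb E\max_t\nu_t\le\frac{(r+1)(2\ln\ell+4)}\ell.$$

Average over $\omega$, and choose a pair $(z,j)$ whose probability is no larger than the average. ∎

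## 6 Examples

The following examples evaluate the bounds directly. They describe the worst matrices with given singular values, so they do not conflict with the favorable experiments reported in [14].

**Example 1.** *Algebraic decay.* Let $\sigma_j=1/j$. Then $\sigma_k<\sigma_{k+1}+\sigma_{k+2}$ for all $k\ge2$. By Theorem 4.1(a) with $d=2$, every independent rule selects a singular intersection on some input whenever $2\le k\le n-2$ and $m\ge k+5$.

More generally, let $\sigma_j=j^{-\beta}$ for a fixed $\beta>0$, and let $n\ge2k$. The hypotheses on $\ell$ in Theorem 5.1 hold for large $k$ whenever $2\beta\ell^3\le k$. By Bertrand's postulate we may take $\ell$ of order $k^{1/3}$. Every randomized independent rule with finite $\eta_p,\eta_q$ thus has an input on which $A(p,q)$ is invertible with probability only $O(k^{-1/3}\log k)$.

**Example 2.** *A gap after ten singular values.* The first experiment in [14] uses $300{,}000\times300$ matrices, which are tall enough for Corollary 4.1. Their construction suggests the model spectrum $\sigma_j=\kappa/j$ for $j\le10$ and $\sigma_j=1/j$ otherwise, with $\kappa=2$ or $\kappa=1000$. At $k=10$ we have $T\approx3.354$.

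The two models fall on opposite sides of the threshold. For $\kappa=2$, we have $T>\sigma_{10}$, and singularity cannot be excluded. For $\kappa=1000$, we have $\tau\approx0.184$ and $3.4<E_*<41.3$, compared with $\sigma_{11}\approx0.091$.

**Example 3.** *Geometric decay.* Let $\sigma_j=\theta^j$, so that $\tau<\theta/(1-\theta)^2$. For fixed $\theta<(3-\sqrt5)/2\approx0.382$, Algorithm 1 has error $O(k\,\sigma_{k+1})$, uniformly in $m$ and $n$.

If $\theta>1/2$, choose $d\ge2$ with $\theta+\cdots+\theta^d>1$. Every independent rule then selects a singular intersection on some input, provided $n\ge k+d$ and $m\ge k-1+\binom{d+2}2$. For $k=1$ we have $\tau<\theta/(1-\theta)$, so the critical rate is exactly $1/2$.

## 7 Conclusions

With the projection factor $C^+AR^+$, rows and columns can safely be selected separately [14]. With the interpolatory factor, separate selection has a cost that no replacement for DEIM removes. The worst-case error of a deterministic rule is at least proportional to the sum of the neglected singular values. Once that sum exceeds a constant multiple of $\sigma_k$, even the existence of the factorization cannot be guaranteed. For rank one and tall matrices, equation (1.1) gives the optimal error exactly.

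For $k>1$, our upper and lower bounds differ by a factor of order $k$, both in the error and in the required gap. For square matrices with two distinct singular values and $k\le n/2$, this factor would disappear under the conjecture of [8] that $\eta_p\le\sqrt n$ can always be achieved; see [15] for recent work on that conjecture. We have not determined the sharp constant for square matrices, nor the effect of oversampling both rows and columns.
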